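\documentclass{article}
\usepackage[round]{natbib}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Simple Regret on Partially Observed Graphs via Bessel's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian optimization (BO) on a partially observed graph has to choose nodes with a kernel that is still being estimated. The main theorem of Hong, Mei, Imani, and Lan bounds the resulting simple regret by a node-specific term, a learning term, and an average score error. Its proof reduces the Gaussian process (GP) to a linear model and invokes the elliptical potential lemma. We give a self-contained proof that needs neither step and uses no determinants, eigenvalues, or matrix update formulas. Successive evaluations define orthonormal directions, and by Bessel's inequality their squared projections on the $d_+$ structured coordinates add up to at most $d_+$. This count yields the theorem with its original constants, including its version for subsets of rounds. It also removes the logarithm from the learning term and allows correlated node residuals.
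\end{abstract}

\section{Introduction}
Searching a network for its best molecule, gene, or account is costly when every candidate requires an experiment. BO reduces this cost by sharing information between nodes through a graph kernel. When the edges must also be measured, the kernel changes during the search, and a guarantee has to account for decisions made with the wrong geometry. \citet[Theorem~1]{hong2025} provide such a guarantee by comparing the learner's upper confidence bound (UCB) scores with those of a fixed reference GP, whose kernel is a rank-$d_+$ structured part plus a bulk part $\sigma_b^2I$.

The substance of that theorem is a bound on the average posterior standard deviation $s_t$ at the selected nodes. The standard route controls the sum of the excess variances $s_t^2-\sigma_b^2$ by a log-determinant, and then estimates the determinant from its eigenvalues. However, the theorem only needs the excess standard deviations $s_t-\sigma_b$, and these can be bounded directly.

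We use the fact that $s_t$ is an inner product between the feature vector of the selected node and a Gram--Schmidt unit vector. An inner product splits additively over the two parts of the kernel. The bulk part contributes at most $\sigma_b$. The structured part is small on average, because many orthonormal vectors cannot all have a large projection on one low-dimensional subspace. This way of counting comes from the analysis of reduced basis methods by \citet{binev2011}.

The paper makes two contributions:
\begin{itemize}
\item \textbf{A simpler proof at full strength.} We derive the regret theorem of \citet{hong2025} from Gram--Schmidt orthogonalization and the inequalities of Bessel and Cauchy--Schwarz. The entire proof is Appendix~\ref{app:derivations}, and it relies on no cited result.
\item \textbf{A sharper bound from the same argument.} The learning term becomes $2\kappa\sqrt{\min(T,d_+)v_{\max}/T}$, where $\kappa$ is the UCB multiplier and $v_{\max}$ is the largest structured prior variance. It never exceeds the original term, has no logarithm, and stays bounded as $\sigma_b\to0$ with $\kappa$ fixed.
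\end{itemize}

\section{Related Work}

\paragraph{Optimism and Elliptical Potentials.}
Bounding the loss of a round by twice its confidence width is standard for GP-UCB \citep{srinivas2010}. \citet{hong2025} add the score errors at the selected node and at the optimum, and we repeat their short argument for this step. The widths are usually summed through the information gain \citep{srinivas2010} or the elliptical potential lemma \citep{abbasi2011}, both of which rest on determinants. \citet{carpentier2020} avoid determinants by tracking eigenvalue increments with the inequalities of Weyl and von Neumann. \citet{zhu2026} add a trace potential to the log-determinant, which separates the prior scale from the noise scale up to logarithms. Our argument uses no potential function.

\paragraph{Greedy Approximation and Orthogonalization.}
The closest argument is the flatness lemma of \citet{binev2011}. They bound a Gram--Schmidt residual through an approximating subspace, and find by the pigeonhole principle one direction that has a small projection on that subspace. Our Lemma~\ref{lem:width} is a summed form of this idea for an arbitrary sequence of nodes. \citet{devore2013} sharpen the reduced basis estimates with a determinant inequality, which \citet{wenzel2023} extend to arbitrary selection rules for use in kernel interpolation. What we add is the observation that the earlier, more elementary count already implies the regret theorem and improves its bound.

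\paragraph{Exact Observations and Kernel Decompositions.}
\citet{liu2026} analyzes noiseless GP-UCB with the same orthonormal directions and applies Bessel's inequality to the objective, whereas we apply it to the structured coordinates. \citet{janz2026} bound effective dimension and information gain by dominating a kernel with a low-rank kernel plus one with a small diagonal. Our extension to correlated residuals uses a decomposition of that type.

\section{Problem Statement}
\label{sec:problem}
Let $y:\mathcal V\to\mathbb R$ be an objective on the nodes $\mathcal V=\{1,\dots,n\}$, with maximizer $v^*$. The learner starts from a set $\mathcal V^{(0)}$ of $N_0\ge0$ evaluated nodes and runs for $T$ rounds, where $1\le T\le n-N_0$. In round $t=0,\dots,T-1$ it forms a score $U_t:\mathcal V\to\mathbb R$, selects
\[
v^{(t+1)}\in\arg\max_{v\notin\mathcal V^{(t)}}U_t(v),
\qquad \mathcal V^{(t+1)}=\mathcal V^{(t)}\cup\{v^{(t+1)}\},
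\]
and observes $y(v^{(t+1)})$ exactly. Its simple regret is $r_T=y(v^*)-\max_{v\in\mathcal V^{(T)}}y(v)$. In \citet{hong2025}, $U_t$ is computed from a graph fitted to the edge queries made so far. We allow any scores, so their row queries and pair queries are both covered.

The \emph{reference kernel} is fixed across rounds and has the form
\begin{equation}
\label{eq:kernel}
K_{uv}=\phi_u^\top D\phi_v+\sigma_b^2\,\mathbf 1\{u=v\},
\qquad v_{\max}=\max_v\phi_v^\top D\phi_v,
\end{equation}
where $\phi_v\in\mathbb R^{d_+}$, $D$ is positive diagonal, and $\sigma_b>0$. In the graph setting the $\phi_v$ are spectral features of the surrogate fitted with full information, but their origin plays no role here. With $S=\mathcal V^{(t)}$, the reference posterior is
\begin{equation}
\label{eq:posterior}
\mu_t^\circ(v)=K_{vS}K_{SS}^{-1}\mathbf y_S,
\qquad s_t^\circ(v)^2=K_{vv}-K_{vS}K_{SS}^{-1}K_{Sv},
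\end{equation}
where the matrix products are zero if $S$ is empty. For a multiplier $\kappa>0$, the reference score is $U_t^\circ=\mu_t^\circ+\kappa s_t^\circ$ and the score error is $\Delta_t(v)=|U_t(v)-U_t^\circ(v)|$. We write $s_t=s_t^\circ(v^{(t+1)})$ for the width at the selected node.

\section{Methodology}
\label{sec:method}
The analysis follows the chain
\[
\text{evaluated nodes}\ \rightarrow\ \text{orthonormal directions}\ \rightarrow\ \text{average width}\ \rightarrow\ r_T.
\]
Section~\ref{sec:widths} bounds the average width, and Section~\ref{sec:theory} turns it into regret. Every step is deterministic and applies to the realized sequence of nodes, so adaptive selection needs no separate treatment.

\subsection{Posterior Widths from Orthonormal Directions}
\label{sec:widths}
Represent node $v$ by
\begin{equation}
\label{eq:embedding}
z_v=\bigl(D^{1/2}\phi_v,\ \sigma_be_v\bigr)\in\mathbb R^{d_+}\times\mathbb R^n,
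\end{equation}
where $e_v$ is the $v$-th standard basis vector. Orthonormalizing these vectors in the order of evaluation gives one new direction per round. The width $s_t$ can exceed $\sigma_b$ only through the first $d_+$ coordinates of that direction, and each coordinate has total squared mass at most one over the whole run.

\begin{lemma}[Average width]
\label{lem:width}
For every set $\mathcal I\subseteq\{0,\dots,T-1\}$ of $m\ge1$ rounds,
\[
\frac1m\sum_{t\in\mathcal I}s_t\le\sigma_b+\sqrt{\frac{\min(m,d_+)\,v_{\max}}{m}}.
\]
\end{lemma}
Appendix~\ref{app:derivations}(A) proves the lemma.

\subsection{Theoretical Guarantees}
\label{sec:theory}
The only condition on the objective is the one imposed by \citet{hong2025}.

\begin{assumption}[Valid reference intervals]
\label{ass:confidence}
The inequality $|y(v)-\mu_t^\circ(v)|\le\kappa s_t^\circ(v)$ holds whenever $0\le t<T$ and $v\notin\mathcal V^{(t)}$.
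\end{assumption}

Their bound is stated with the constants
\[
c_1=2\max(\sigma_b^2,v_{\max}),\qquad
\gamma_T=d_+\log\Bigl(1+\frac{(T+N_0)v_{\max}}{d_+\sigma_b^2}\Bigr),
\]
where $\gamma_T=0$ if $d_+=0$.

\begin{theorem}[Simple regret without the logarithm]
\label{thm:regret}
Suppose Assumption~\ref{ass:confidence} holds. Let $\mathcal I\subseteq\{0,\dots,T-1\}$ contain $m\ge1$ rounds, and put $k=\min(m,d_+)$. Then
\begin{equation}
\label{eq:main}
r_T\le2\kappa\sigma_b+2\kappa\sqrt{\frac{k\,v_{\max}}{m}}
+\frac1m\sum_{t\in\mathcal I}\bigl(\Delta_t(v^{(t+1)})+\Delta_t(v^*)\bigr).
\end{equation}
Moreover $k\,v_{\max}\le c_1\gamma_T$. In particular, taking all rounds gives
\begin{equation}
\label{eq:original}
r_T\le2\kappa\sigma_b+2\kappa\sqrt{\frac{c_1\gamma_T}{T}}
+\frac1T\sum_{t<T}\bigl(\Delta_t(v^{(t+1)})+\Delta_t(v^*)\bigr).
\end{equation}
\end{theorem}
Equation~\eqref{eq:original} is Theorem~1 of \citet{hong2025}. Replacing $k\,v_{\max}$ by $c_1\gamma_T$ in Eq.~\eqref{eq:main} gives the subset form in their Appendix~C(H). We prove Eq.~\eqref{eq:main} in Appendix~\ref{app:derivations}(B) and compare the constants in Appendix~\ref{app:derivations}(C).

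\paragraph{After identification.}
Suppose the learner's scores agree with the reference scores from some round $t_{\mathrm{id}}<T$ onward, as in the row-query corollary of \citet{hong2025}. Taking $\mathcal I=\{t_{\mathrm{id}},\dots,T-1\}$ gives $r_T\le2\kappa\sigma_b+2\kappa\sqrt{d_+v_{\max}/(T-t_{\mathrm{id}})}$.

\paragraph{Correlated residuals.}
The proof uses only that the $z_v$ are linearly independent, have Gram matrix $K$, and consist of a block in $\mathbb R^{d_+}$ of norm at most $\sqrt{v_{\max}}$ and a block of norm at most $\sigma_b$. Theorem~\ref{thm:regret} therefore holds for every positive definite $K=K_s+K_b$ with $K_s,K_b\succeq0$, $\operatorname{rank}K_s\le d_+$, $(K_s)_{vv}\le v_{\max}$, and $(K_b)_{vv}\le\sigma_b^2$ for all $v$. One takes the two blocks from Gram factorizations of $K_s$ and $K_b$.

\section{Comparison with the Determinant Argument}
We compare the two proofs through three questions.

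\paragraph{(Q1) Which steps are removed?}
With its cited lemma written out, the proof of \citet{hong2025} passes to coefficient space by the Woodbury identity, truncates each variance and compares it with a logarithm, telescopes by the matrix determinant lemma, and applies the arithmetic--geometric mean inequality to the eigenvalues. These steps give
\begin{equation}
\label{eq:potential}
\sum_{t<T}(s_t^2-\sigma_b^2)\le c_1\gamma_T.
\end{equation}
The shortest variant we know avoids coefficient space by writing the product of the variances as a Gram determinant, as in \citet{srinivas2010}. That identity is itself a consequence of Gram--Schmidt orthogonalization, and the eigenvalue estimate and logarithmic comparison must still follow it. Our proof goes from the orthogonalization to the width bound by Bessel's inequality. A logarithm enters only when Eq.~\eqref{eq:main} is weakened to Eq.~\eqref{eq:original}. Optimism and a final use of Cauchy--Schwarz are common to all three proofs.

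\paragraph{(Q2) Why does the logarithm disappear?}
It belongs to the intermediate quantity in Eq.~\eqref{eq:potential}. Take $N_0=0$ and $K=I+\mathbf 1\mathbf 1^\top$, so that $d_+=\sigma_b=v_{\max}=1$. Equation~\eqref{eq:posterior} gives $s_t^2=2-t/(t+1)=1+1/(t+1)$, so the left side of Eq.~\eqref{eq:potential} is a harmonic sum and has no bound independent of $T$. In contrast, Eqs.~\eqref{eq:split} and~\eqref{eq:bessel} below give $\sum_{t<T}(s_t-\sigma_b)^2\le1$ in this example.

\paragraph{(Q3) What do determinants still provide?}
They give a faster rate when $\sigma_b$ is fixed and $T$ is large. Combining Eq.~\eqref{eq:potential} with $s_t-\sigma_b\le(s_t^2-\sigma_b^2)/(2\sigma_b)$ yields the learning term $\kappa c_1\gamma_T/(\sigma_bT)$, which eventually falls below those of both Eq.~\eqref{eq:main} and Eq.~\eqref{eq:original}. We therefore do not claim that the rate in Theorem~\ref{thm:regret} is optimal, or that Lemma~\ref{lem:width} replaces the elliptical potential lemma in its other uses.

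\section{Conclusion}
The regret theorem for BO with an estimated graph geometry follows from optimism and a dimension count. Each evaluation contributes a new orthonormal direction, and these directions share a squared mass of at most $d_+$ in the structured coordinates. The count recovers the bound of \citet{hong2025} under the same assumption, removes its logarithm, and extends it to correlated residuals.

\appendix
\section{Derivations for the Methodology}
\label{app:derivations}

\paragraph{(A) Proof of Lemma~\ref{lem:width}.}
The vectors $z_v$ of Eq.~\eqref{eq:embedding} have Gram matrix $K$ and are linearly independent because $\sigma_b>0$. If $Z$ has columns $z_u$ for $u\in S=\mathcal V^{(t)}$, then $P_t=ZK_{SS}^{-1}Z^\top$ is the orthogonal projector onto their span, and Eq.~\eqref{eq:posterior} reads $s_t^\circ(v)^2=z_v^\top(I-P_t)z_v$. Hence the Gram--Schmidt vectors
\[
q_t=(I-P_t)z_{v^{(t+1)}}/s_t,\qquad t=0,\dots,T-1,
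\]
are orthonormal and satisfy $s_t=\langle q_t,z_{v^{(t+1)}}\rangle$. Write $q_t=(a_t,b_t)\in\mathbb R^{d_+}\times\mathbb R^n$. Since $\|b_t\|_2\le1$,
\begin{equation}
\label{eq:split}
s_t=\langle a_t,D^{1/2}\phi_{v^{(t+1)}}\rangle+\langle b_t,\sigma_be_{v^{(t+1)}}\rangle
\le\sqrt{v_{\max}}\,\|a_t\|_2+\sigma_b.
\end{equation}
Bessel's inequality for the $j$-th coordinate vector of $\mathbb R^{d_++n}$ gives $\sum_ta_{t,j}^2\le1$ for each $j\le d_+$. Summing over $j$, and noting also that $\|a_t\|_2\le1$, we obtain
\begin{equation}
\label{eq:bessel}
\sum_{t\in\mathcal I}\|a_t\|_2^2\le\min(m,d_+).
\end{equation}
By Cauchy--Schwarz the average of $\|a_t\|_2$ over $\mathcal I$ is at most $\sqrt{\min(m,d_+)/m}$. Averaging Eq.~\eqref{eq:split} finishes the proof. \hfill$\square$

\paragraph{(B) Proof of Eq.~\eqref{eq:main}.}
If $v^*\in\mathcal V^{(T)}$, then $r_T=0$ and there is nothing to prove. Otherwise $v^*$ is a candidate in every round. With $v=v^{(t+1)}$, Assumption~\ref{ass:confidence} at $v^*$, the selection rule, and Assumption~\ref{ass:confidence} at $v$ give in turn
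\[
y(v^*)-\Delta_t(v^*)\le U_t(v^*)\le U_t(v)\le y(v)+2\kappa s_t+\Delta_t(v).
\]
Thus $r_T\le y(v^*)-y(v)\le2\kappa s_t+\Delta_t(v^{(t+1)})+\Delta_t(v^*)$ for every $t<T$. Average over $t\in\mathcal I$ and apply Lemma~\ref{lem:width}. \hfill$\square$

\paragraph{(C) Proof that $k\,v_{\max}\le c_1\gamma_T$.}
Both sides vanish if $d_+=0$. Otherwise put $M=\max(\sigma_b^2,v_{\max})$ and $x=k\,v_{\max}/(d_+M)$. Then $0\le x\le1$ because $k\le d_+$, and $x\le(T+N_0)v_{\max}/(d_+\sigma_b^2)$ because $k\le T$. Since $x\le2\log(1+x)$ on $[0,1]$,
\[
k\,v_{\max}=Md_+x\le2Md_+\log(1+x)\le c_1\gamma_T.
\]
This completes the proof of Theorem~\ref{thm:regret}. \hfill$\square$

\end{document}
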